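# Three Sample-Size Thresholds for CP Tensor-on-Tensor Regression on the Segre Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Han proved that componentwise Riemannian gradient descent (RGD) and Gauss-Newton (RGN) locally recover an incoherent rank-$r$ CP regression coefficient from about $r^2k$ samples, where $k$ is the dimension of the input Segre manifold. We determine, up to logarithmic factors, how far this requirement can be lowered. With coherence $\eta$ and $m$ output modes, there are three answers. Recovery at the statistical error takes $k(1+r\eta^{2m})$ samples. A constant linear rate under the best update order takes $k(1+r\eta^{2m-1})$. A constant linear rate under the original cyclic order takes $k(1+r\eta^m)$. Each threshold is established by a convergence theorem and a matching example. For third-order covariates and matrix responses, $\widetilde O(k)$ samples suffice at every admissible rank. At that sample size, random updates halve the error in logarithmically many sweeps, while cyclic updates can need $\widetilde\Omega(r^{2/3})$.

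## 1 Introduction

Tensor-on-tensor regression predicts an order-$m$ response from an order-$f$ covariate through a coefficient of order $d=f+m$. In the CP model [8], the coefficient is

$$
\mathcal T=\sum_{i=1}^r\mathcal T_i,\qquad \mathcal T_i=\lambda_i\,u_{1,i}\otimes\cdots\otimes u_{d,i},
$$

with unit vectors $u_{l,i}\in\mathbb R^{p_l}$ and weights $\lambda_1\ge\cdots\ge\lambda_r>0$. Write

$$
\kappa=\lambda_1/\lambda_r,\qquad k=1+\sum_{l\le f}(p_l-1),\qquad \mathrm{df}=1+\sum_{l\le d}(p_l-1).
$$

Xu and Han [16] fit this model by updating the rank-one components in turn on the Segre manifold. For incoherent factors and a Gaussian design, their Corollaries 4.8 and 4.9 give local linear convergence to the statistical error when

$$
n\gtrsim \mathrm{df}+(\kappa r)^2(k+\log r).\tag{1}
$$

Each sample supplies an entire response tensor, and the output factors help to tell the components apart. Condition (1) gains nothing from this. We show that the gain is described by

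$$
n_1=k(1+r\eta^{2m}),\qquad n_2=k(1+r\eta^{2m-1}),\qquad n_3=k(1+r\eta^{m}),
$$

where $\eta$ bounds the coherence. None of these involves $\kappa$ or the output dimensions. Ignoring logarithmic factors, we prove the following.

1. **Recovery.** Above $n_1$, RGD and RGN converge locally to the statistical error of [16]. Below $n_1$, no estimator can improve a warm start by more than a constant factor in the worst case, even without noise.
2. **Fast recovery.** Above $n_1$, randomly ordered updates halve the error in $1+n_2/n$ sweeps. No update order does better in the worst case, even if it is chosen from the data.
3. **The cost of the cyclic order.** Above $n_2$, the worst-case number of cyclic sweeps needed to halve the error is $(1+n_3/n)^2$.

### 1.1 Related Work

The closest work is [16], whose model, component updates and geometric estimates we use. Guarantees in other tensor formats rest on restricted isometry. They require about $rk+r^f$ samples for Tucker rank $r$ [9], and about $r^2k$ for tensor-train rank $r$ [11]. Our examples show that a two-sided isometry can fail below $n_3$, so a different argument is needed there.

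The linearized problem is to recover a matrix in a known subspace from random matrix-vector products. Chiu and Demanet [2] studied its conditioning, and Lemma C.2 is a standard estimate of that kind. The main new step is a reweighting of the output space that makes this estimate sharp for sums of Segre tangent spaces.

Our descent argument follows standard analyses of random and cyclic coordinate descent [1, 7, 10]. Sun and Ye [13] separated the two orders using an equicorrelated quadratic, and used triangular truncation in their upper bound. We borrow both ideas. Here the Hessian is generated by a Gaussian design, and we control its iteration matrix through an argument of Kahan [6]. Our examples also use DeVore's incoherent vectors [4].

### 1.2 Organization

Section 2 gives the model and Section 3 the algorithms. Section 4 states the upper and lower bounds, and Section 5 discusses their limits. All proofs are in the appendices.

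**Notation.** Constants $c,C>0$ depend only on $d$. Tensors carry the Frobenius norm and linear maps the operator norm. For a tuple $Z=(Z_1,\dots,Z_r)$, put $\|Z\|^2=\sum_i\|Z_i\|^2$ and $\mathcal AZ=\mathcal A\sum_iZ_i$. The true tuple is $T=(\mathcal T_i)_i$. The strictly lower block-triangular part of a block matrix is $\operatorname{low}(\cdot)$. We set $L=\log(nr)$, and "with high probability" means with probability at least $1-(rk)^{-2}$.

## 2 Model and Problem Formulation

Let $f,m\ge1$, $d\ge3$ and $r\ge2$. Identify tensors with matrices whose rows index the input modes. The stacked, normalized observations are

$$
\mathcal Y=\mathcal A\mathcal T+\mathcal E,\qquad \mathcal AM=n^{-1/2}XM.
$$

Here $X$ has $n$ rows and independent standard normal entries. The noise $\mathcal E$ is centered Gaussian, independent of $X$, with covariance at most $(\sigma^2/n)I$. The loss is $\mathcal L(Z)=\frac12\|\mathcal Y-\mathcal AZ\|^2$.

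**Assumption 2.1.** For all $l$ and $i\ne j$, $|\langle u_{l,i},u_{l,j}\rangle|\le\eta$, where $\eta>0$ and $r\eta^{d-2}\le c_0$ for a sufficiently small constant $c_0$.

This is the coherence condition of [16] without its factor $\kappa$, and it is in force throughout. Order the input modes so that $p_1$ is largest. Then $p_1\le k\le fp_1$. Comparing the trace and Frobenius norm of the first factor Gram matrix gives

$$
k\ge \frac{r}{1+r\eta^2}\ge\frac12\min\{r,\eta^{-2}\}.\tag{2}
$$

In particular, $\log r\le C\log k$.

## 3 Method

### 3.1 Background: Segre Geometry

Write $\mathcal T_i=\lambda_i\,a_i\otimes b_i$, where $a_i$ and $b_i$ are the products of the input and output factors. Let $S_i$ be the $k$-dimensional tangent space of the input Segre manifold at $a_i$. For $l>f$, let $\iota_{l,i}g$ be $b_i$ with its factor $u_{l,i}$ replaced by $g$. The tangent space $\mathbb T_i$ at $\mathcal T_i$ consists of the orthogonal sums

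$$
\xi_i=h_i\otimes b_i+\sum_{l>f}a_i\otimes\iota_{l,i}g_{l,i},\qquad h_i\in S_i,\quad g_{l,i}\perp u_{l,i}.\tag{3}
$$

Let $P_U$ be the tangent projector at a rank-one tensor $U$, and put $P_i=P_{\mathcal T_i}$. Let $\mathcal R_U$ be the rank-one T-HOSVD retraction [3], which is smooth near the zero tangent vector. We use the following estimates from [16, Lemma E.1, and Lemma H.1 with its proof]. If $U,U'$ have rank one, $\|U\|\ge1/2$, $\xi$ is tangent at $U$, and $\|U'-U\|,\|\xi\|\le c$, then

$$
\|P_U-P_{U'}\|\le C\|U'-U\|,\qquad \|P_U^\perp(U'-U)\|\le C\|U'-U\|^2,\qquad \|\mathcal R_U(\xi)-U-\xi\|\le C\|\xi\|^2.\tag{4}
$$

The same proof gives $\|P_iP_j\|\le(d+1)\eta^{d-2}$ for $i\ne j$.

Let $\mathbb V=\mathbb T_1\times\cdots\times\mathbb T_r$, and define $J\xi=\sum_i\xi_i$ on $\mathbb V$. Assumption 2.1 implies $\|J^*J-I\|\le1/2$ and $\|\operatorname{low}(J^*J)\|\le1/2$. Our central object is the empirical tangent Gram matrix

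$$
G=J^*\mathcal A^*\mathcal AJ.
$$

### 3.2 Component Updates and Their Order

The updates of [16], with unit step size, are

$$
Z_i\leftarrow\mathcal R_{Z_i}\bigl(-B_i^{-1}\nabla_i(Z)\bigr),\qquad \nabla_i(Z)=P_{Z_i}\mathcal A^*(\mathcal AZ-\mathcal Y).
$$

For RGD, $B_i=I$. For RGN, $B_i$ is the compression of $\mathcal A^*\mathcal A$ to the current tangent space. Every result below holds for both.

A *sweep* consists of $r$ updates. A *cyclic* sweep uses $i=1,\dots,r$, as in [16]. A *random* sweep draws each index independently and uniformly. After $t$ sweeps, the error is $\varepsilon^{(t)}=\max_i\|Z_i^{(t)}-\mathcal T_i\|/\lambda_i$.

## 4 Theoretical Analysis

### 4.1 Deterministic Convergence Analysis

Let $\mathcal M$ be the set of tensors whose multilinear ranks are all at most four. We require an isometry only on this set:

$$
\tfrac34\|M\|^2\le\|\mathcal AM\|^2\le\tfrac54\|M\|^2\qquad(M\in\mathcal M).\tag{5}
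$$

For Gaussian $X$, this holds with probability $1-\epsilon$ when $n\ge C\max\{k,\log(1/\epsilon)\}$. To see this, apply the tensor restricted isometry theorem of [12] to the columns of $M$; see also [9, Proposition 1].

For $y$ in the response space, define $[y]=\sup\{|\langle y,\mathcal AM\rangle|:M\in\mathcal M,\ \|M\|\le1\}$. Under (5), $[y]\le2\|y\|$.

**Theorem 4.1 (Local convergence).** Suppose that (5) holds, $G\succeq I/\chi$, and $\|G\|+\|\operatorname{low}G\|\le\Lambda$, where $\chi,\Lambda\ge1$. Put

$$
\zeta=[\mathcal E]/\lambda_r,\qquad \xi^*=G^{-1}J^*\mathcal A^*\mathcal E,\qquad \omega=\zeta+\max_i\|\xi_i^*\|/\lambda_r.
$$

If $\varepsilon^{(0)}\le c/(\chi\kappa r)$ and $\zeta\le c/(\chi^3r)$, then for all $t$,

$$
\mathbb E\,\varepsilon^{(t)}\le Cr\sqrt\chi\,(\kappa\varepsilon^{(0)}+\omega)\,e^{-ct/\tau}+C\omega.\tag{6}
$$

Here $\tau=\chi$ for random sweeps and $\tau=\chi\Lambda^2$ for cyclic sweeps. The expectation is over the update order only.

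### 4.2 Sufficient Sample Sizes

**Theorem 4.2 (Conditioning).** If $n\ge Cn_1L$, there is a deterministic positive definite $\mathsf W=\operatorname{diag}(\mathsf W_1,\dots,\mathsf W_r)$ on $\mathbb V$ with

$$
\operatorname{tr}\mathsf W_i\le C\,\mathrm{df},\qquad \|\mathsf W\|\le C\min\{1+n_2L/n,\ \sqrt k\},
$$

such that, with high probability,

$$
G\succeq c\,\mathsf W^{-1},\qquad \|G\|+\|\operatorname{low}G\|\le C(1+n_3L^4/n).
$$

The trace of $\mathsf W_i$ controls the statistical error, while its norm controls the speed of convergence. Between $n_1$ and $n_2$, some directions can be poorly determined, but they are too few to change the order of the variance.

**Corollary 4.3 (Convergence under a Gaussian design).** Let $n\ge Cn_1L$, and set

$$
\chi=1+\frac{n_2L}{n},\qquad \omega=\frac{\sigma}{\lambda_r}\sqrt{\frac{\mathrm{df}}n}.
$$

Suppose $\omega\le c/(\chi^3r)$. With high probability, (6) holds for every initialization with $\varepsilon^{(0)}\le c/(\chi\kappa r)$, where

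$$
\tau=\chi\quad\text{(random sweeps)},\qquad \tau=\chi\,(1+n_3L^4/n)^2\quad\text{(cyclic sweeps)}.
$$

**Remark 4.4.** When $n\ge Cn_2L$, the initialization radius and the error floor are those of [16] for fixed $d$, and the noise condition is weaker by a factor $\kappa$. No logarithms are needed when $n\ge Crk$. In that case $X/\sqrt n$ is a near-isometry on $\sum_iS_i$, so Theorem 4.1 applies with bounded $\chi$ and $\Lambda$.

### 4.3 Matching Lower Bounds

**Theorem 4.5 (Three obstructions).** Fix any input factors of coherence at most $\eta/2$. Take $\sigma=0$, unit weights, and output dimensions $r+1$. In each case below, there are output factors satisfying Assumption 2.1 with the stated property.

**(a)** Let $n\le cn_1$ and $0<\delta\le\eta/10$. There is a family of tuples $T'$ satisfying Assumption 2.1 and $\|T'-T\|=\delta$ on which every estimator, even one that knows $T$, has

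$$
\sup_{T'}\ \mathbb E_{T'}\Bigl\|\widehat{\mathcal T}-\sum_i\mathcal T_i'\Bigr\|^2\ge\delta^2/4.
$$

This holds for every fixed design $X$.

**(b)** Let $Ck\le n\le cn_2$. With probability at least $0.9$, there are initializations $Z^{(0)}\ne T$ arbitrarily close to $T$ such that every sequence of at most $crn_2/n$ component updates ends at a tuple $Z$ with

$$
\|Z-T\|\ge0.9\,\|Z^{(0)}-T\|.\tag{7}
$$

**(c)** Let $Cn_2L\le n\le cn_3/L$. With probability at least $0.9$, the derivative of the cyclic sweep at $T$ has spectral radius at least $1-C(n/n_3)^2$. In particular, for some initializations $Z^{(0)}\ne T$ arbitrarily close to $T$, (7) holds after $\lfloor c(n_3/n)^2\rfloor$ cyclic sweeps.

Larger output dimensions are covered by padding with zeros.

**Remark 4.6 (The optimal power of the rank).** The thresholds increase with $\eta$. At the largest admissible coherence, $\eta^{d-2}=c_0/r$, they have order $k\,r^\alpha$. Up to logarithms, the exponent $2$ in (1) can therefore be replaced by the following values, and by nothing smaller.

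| Goal | Optimal $\alpha$ | $\alpha=0$ exactly when |
|---|---|---|
| Recovery from a warm start | $(f-m-2)_+/(d-2)$ | $f\le m+2$ |
| Constant rate, best order | $(f-m-1)_+/(d-2)$ | $f\le m+1$ |
| Constant rate, cyclic order | $(f-2)_+/(d-2)$ | $f\le2$ |

For $(f,m)=(3,2)$, the shape simulated in [16], the exponents are $0$, $0$ and $1/3$. Take $r$ large, $k$ polynomial in $r$, and $n$ a large constant multiple of $kL$. On example (c), random updates halve the error in $O(\log r)$ sweeps, whereas cyclic updates can need $\Omega(r^{2/3}/\log^2r)$.

## 5 Discussion and Future Extensions

The outputs can remove the dependence of the sample size on the rank, up to logarithms. Randomizing the update order lets the algorithms of [16] converge quickly at sample sizes where the cyclic order is polynomially slower.

Like those of [16], our guarantees are local, and we do not address the sample size needed to compute a warm start. Unlike theirs, our constants depend implicitly on $d$, and (6) has a polynomial prefactor in its decaying term. The slow initializations in Theorem 4.5 may depend on the design, which suffices to rule out guarantees that hold uniformly over a neighborhood.

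Two questions remain open. One is to close the logarithmic gaps around the thresholds. The other is to find the optimal initialization radius and cyclic rate between $n_1$ and $n_2$.

# Appendices

The constants are chosen so that each concentration event below fails with probability at most $(rk)^{-5}$.

## A Proof of Main Theorems

### Proof of Theorem 4.1

Rescale so that $\lambda_r=1$. Choose constants $c\ll c_2\ll c_1\ll1$, where $c$ is the constant in the hypotheses. Let $\mathcal B$ be the compact set of rank-one tuples with $\|Z-T\|\le\varrho:=c_1/\sqrt\chi$.

*Step 1 (Secants).* Let $D=Z-Z'$ with $Z,Z'\in\mathcal B$. By (4) and Cauchy–Schwarz,

$$
\sum_i\|P_i^\perp D_i\|\le C\sum_i\bigl(\|D_i\|+\|Z_i'-\mathcal T_i\|\bigr)\|D_i\|\le C\varrho\|D\|.\tag{8}
$$

Tangent vectors have multilinear ranks at most two, so $P_i^\perp D_i\in\mathcal M$. Apply the lower bound on $G$ to the tangent parts and (5) to each normal part. This gives

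$$
\|D\|\le2\sqrt\chi\,\|\mathcal AD\|.\tag{9}
$$

*Step 2 (The local minimizer).* Let $\bar Z$ minimize $\mathcal L$ on $\mathcal B$. Put $\bar D=\bar Z-T$ and $\bar{\mathcal E}=\mathcal Y-\mathcal A\bar Z$. Comparison with $T$ gives $\frac12\|\mathcal A\bar D\|^2\le\zeta\sqrt r\|\bar D\|$. By (9),

$$
\|\mathcal A\bar D\|\le4\zeta\sqrt{r\chi},\qquad \|\bar D\|\le8\chi\sqrt r\,\zeta\le\varrho/4,\qquad [\bar{\mathcal E}]\le9\zeta\sqrt{r\chi}\le9c/\chi.\tag{10}
$$

Thus $\bar Z$ is interior, and $P_{\bar Z_i}\mathcal A^*\bar{\mathcal E}=0$ for all $i$.

Set $\xi=(P_i\bar D_i)_i$ and $\Delta=\xi-\xi^*$. The normal equations for $\xi^*$ give

$$
\|\mathcal A\Delta\|^2=-\langle\bar{\mathcal E},\mathcal A\Delta\rangle-\langle\mathcal A(\bar D-\xi),\mathcal A\Delta\rangle .
$$

By stationarity, $\Delta_i$ can be replaced by $P_{\bar Z_i}^\perp\Delta_i$ in the first term. Hence (4) and (5) bound the right side by

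$$
C[\bar{\mathcal E}]\,\|\bar D\|\,\|\Delta\|+C\|\bar D\|^2\|\mathcal A\Delta\|.
$$

Since $\|\Delta\|\le\sqrt\chi\|\mathcal A\Delta\|$, (10) yields $\|\Delta\|\le C\chi^{5/2}r\zeta^2\le\zeta$. Consequently,

$$
\|\bar D_i\|\le\|\xi_i^*\|+\|\Delta\|+C\|\bar D\|^2\le C\omega.\tag{11}
$$

*Step 3 (Gradient domination).* For $Z\in\mathcal B$, write $D=Z-\bar Z$, $\Phi(Z)=\mathcal L(Z)-\mathcal L(\bar Z)$ and $y=\mathcal AZ-\mathcal Y=\mathcal AD-\bar{\mathcal E}$. Stationarity and (4) give

$$
|\langle\bar{\mathcal E},\mathcal AD\rangle|\le C[\bar{\mathcal E}]\|D\|^2\le Cc\|\mathcal AD\|^2.
$$

Therefore

$$
\tfrac14\|\mathcal AD\|^2\le\Phi(Z)\le\|\mathcal AD\|^2.\tag{12}
$$

Similarly,

$$
\langle\nabla(Z),D\rangle=\langle y,\mathcal AD\rangle-\sum_i\langle y,\mathcal AP_{Z_i}^\perp D_i\rangle
\ge\|\mathcal AD\|^2-C\bigl([\bar{\mathcal E}]+\|\mathcal AD\|\bigr)\|D\|^2.
$$

By (9), (10) and $\|D\|\le2\varrho$, the right side is at least $\frac12\|\mathcal AD\|^2$. Thus

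$$
\|\nabla(Z)\|^2\ge\Phi(Z)/(16\chi).\tag{13}
$$

*Step 4 (One update).* Let $\mathcal S=\{Z\in\mathcal B:\Phi(Z)\le c_2^2/\chi^2\}$. The initialization satisfies $\sum_i\|Z_i^{(0)}-\mathcal T_i\|\le c/\chi$, so it lies in $\mathcal S$ by (5), (10) and (12). On $\mathcal S$ we have $\|Z-T\|\le\varrho/2$ and $\|\nabla_i\|\le[y]\le Cc_2/\chi$.

The spectrum of $B_i$ lies in $[3/4,5/4]$. Put $v=-B_i^{-1}\nabla_i$. By (4), the update changes $Z_i$ by $\delta_i=v+v'$, where $v'\in\mathcal M$ and $\|v'\|\le C\|v\|^2$. The loss changes by

$$
\langle\nabla_i,v\rangle+\langle y,\mathcal Av'\rangle+\tfrac12\|\mathcal A\delta_i\|^2
\le\bigl(-\tfrac34+\tfrac58+Cc_2\bigr)\|v\|^2
\le-\tfrac1{20}\max\{\|\nabla_i\|^2,\|\delta_i\|^2\}.\tag{14}
$$

Since $\|\delta_i\|\le\varrho/2$, every update preserves $\mathcal S$.

*Step 5 (Composition).* By (13) and (14), a random update multiplies $\mathbb E\Phi$ by at most $1-1/(320\chi r)$.

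Now consider a cyclic sweep from $Z$ to $Z^+=Z+\delta$. If $\nabla_i'$ is the gradient used at step $i$, then

$$
\nabla_i(Z)=\nabla_i'-P_{Z_i}\mathcal A^*\mathcal A\sum_{j<i}\delta_j.
$$

For every tuple $\psi$ tangent at $Z$, we claim that

$$
\Bigl|\sum_{j<i}\langle\mathcal A\psi_i,\mathcal A\delta_j\rangle\Bigr|\le C\Lambda\|\psi\|\|\delta\|.
$$

Split both tuples using the true projectors $P_i$. The tangent–tangent term is at most $\|\operatorname{low}G\|\|\psi\|\|\delta\|$. By (4) and (8), the norms of the normal parts sum to at most $C\varrho\|\psi\|$ and $C\varrho\|\delta\|$. The image under $\mathcal A$ of any partial sum of tangent parts has norm at most $\sqrt\Lambda\|\psi\|$ or $\sqrt\Lambda\|\delta\|$, respectively. Together with (5), these facts bound the other three terms and prove the claim.

It follows that $\|\nabla(Z)\|\le\|\nabla'\|+C\Lambda\|\delta\|$. By (14), $\|\nabla(Z)\|^2\le C\Lambda^2(\Phi(Z)-\Phi(Z^+))$. By (13), a cyclic sweep therefore multiplies $\Phi$ by at most $1-1/(C\chi\Lambda^2)$.

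Finally, (9), (11) and (12) give

$$
\varepsilon^{(t)}\le4\sqrt{\chi\Phi(Z^{(t)})}+C\omega,\qquad \sqrt{\Phi(Z^{(0)})}\le Cr(\kappa\varepsilon^{(0)}+\omega).
$$

Jensen's inequality completes the proof. ∎

### Proof of Theorem 4.2

Put $\theta=n/(C_1kL)$, with $C_1$ chosen in Step 4, and put $\beta=\eta^{2m-2}/\theta$. The sample-size hypothesis ensures $\theta\ge1+r\eta^{2m}$, and hence $\beta(1+r\eta^2)\le1$. The constants in (15)–(19) do not depend on $C_1$.

*Step 1 (Weights).* For $l>f$, let $\Sigma_l=\sum_ju_{l,j}u_{l,j}^\top$ and

$$
W_{l,i}=(I-u_{l,i}u_{l,i}^\top)(I+\beta\Sigma_l)(I-u_{l,i}u_{l,i}^\top).
$$

We have $\beta u_{l,j}^\top\Sigma_lu_{l,j}\le1$ and $\|\Sigma_l\|\le1+r\eta$. It follows that

$$
W_{l,i}\preceq3(I+\beta\Sigma_l),\qquad u_{l,j}^\top W_{l,i}u_{l,j}\le6,\qquad \|W_{l,i}\|\le2+\beta r\eta.\tag{15}
$$

In the coordinates (3), let $\mathsf W_i$ fix $h_i$ and multiply $g_{l,i}$ by $W_{l,i}$. By (2),

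$$
\beta\operatorname{tr}\Sigma_l=\beta r\le k,\qquad \beta r\eta=\frac{r\eta^{2m-1}}\theta\le\frac{r\eta}{1+r\eta^2}\le\min\{\eta^{-1},\sqrt k\}.
$$

These give the stated bounds on $\mathsf W$, and also $\|W_{l,i}\|\le3/\eta$.

*Step 2 (Reweighting the outputs).* The output tangent space is the orthogonal sum

$$
O_i=\mathbb Rb_i\oplus\bigoplus_{l>f}\iota_{l,i}(u_{l,i}^\perp).
$$

Define a map $F_i$ from $O_i$ into the output space by

$$
F_ib_i=b_i,\qquad F_i\iota_{l,i}g=\eta\,\iota_{l,i}W_{l,i}^{1/2}g.
$$

Put $F=[F_1,\dots,F_r]$ and $H=I+FF^*/\theta$.

For $j\ne i$ and $g\perp u_{l,i}$, we have

$$
\|F_j^*b_i\|^2\le C\eta^{2m},\qquad 
\|F_j^*\iota_{l,i}g\|^2\le C\eta^{2m-2}\langle g,u_{l,j}\rangle^2+3\eta^{2m}g^\top W_{l,i}g.\tag{16}
$$

Both follow from (15) by taking inner products mode by mode. For the second, the components of $F_j^*\iota_{l,i}g$ have norm at most

- $\eta^{m-1}|\langle g,u_{l,j}\rangle|$ along $b_j$;
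- $\eta^m\|W_{l,j}^{1/2}g\|$ in summand $l$;
- $\sqrt6\,\eta^{m-1}|\langle g,u_{l,j}\rangle|$ in each summand $l'\ne l$.

We also use $g^\top W_{l,j}g\le3g^\top(I+\beta\Sigma_l)g=3g^\top W_{l,i}g$.

Take $g=\eta W_{l,i}^{1/2}v$ with $\|v\|=1$. Then $\langle g,u_{l,j}\rangle^2\le6\eta^2$ and $g^\top W_{l,i}g\le9$, so (16) gives

$$
\|F_j^*F_i\|\le C\eta^m\qquad(j\ne i).\tag{17}
$$

Summing (16) over $j\ne i$ and adding the term $j=i$ gives

$$
b_i^\top Hb_i\le C,\qquad (\iota_{l,i}g)^\top H(\iota_{l,i}g)\le Cg^\top W_{l,i}g.
$$

Since $H\succeq0$ and $O_i$ has $m+1$ summands, the compression of $H$ to $O_i$ is at most $C\operatorname{diag}(1,(W_{l,i})_l)$. The compression of an inverse dominates the inverse of the compression [5]. Therefore

$$
\|\xi_iH^{-1/2}\|^2\ge c\,\langle\xi_i,\mathsf W_i^{-1}\xi_i\rangle\qquad(\xi_i\in\mathbb T_i).\tag{18}
$$

*Step 3 (Cross terms).* Split $F^*F=\Gamma_0+\Gamma_1$ into its block-diagonal and off-diagonal parts. We have

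$$
F^*H^{-1}F=\theta I-\theta^2(\theta I+F^*F)^{-1}.
$$

By the resolvent identity, the off-diagonal blocks of this matrix equal those of

$$
N=\theta(\theta I+\Gamma_0)^{-1}\ \Gamma_1\ \theta(\theta I+F^*F)^{-1}.
$$

Both outer factors are contractions, and the left one is block diagonal. By (17), every block row of $N$ thus has norm at most $C\sqrt r\,\eta^m$. Two applications of Cauchy–Schwarz give

$$
\sum_{i\ne j}|\langle y_i,N_{ij}y_j'\rangle|\le Cr\eta^m\|y\|\|y'\|.
$$

Rewrite (3) as $\xi_i=\sum_sx_{s,i}\otimes F_iy_{s,i}$, with $s\in\{0,f+1,\dots,d\}$. Here $x_{0,i}$ is a unit vector of $S_i$, $x_{l,i}=a_i/\eta$, and

$$
\sum_s\|y_{s,i}\|^2=\langle\xi_i,\mathsf W_i^{-1}\xi_i\rangle.
$$

A unit vector of $S_i$ is a sum of $f$ tensors of norm at most one, each differing from $a_i$ in one mode. Hence $|\langle x_{s,i},x_{s',j}\rangle|\le C\eta^{f-2}$ for all $s,s'$ and $i\ne j$. This includes the case $f=1$. Consequently,

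$$
\sum_{i\ne j}|\langle\xi_iH^{-1/2},\xi_jH^{-1/2}\rangle|\le Cr\eta^{d-2}\langle\xi,\mathsf W^{-1}\xi\rangle.
$$

With (18) and Assumption 2.1, this yields

$$
\|(J\xi)H^{-1/2}\|^2\ge c\,\langle\xi,\mathsf W^{-1}\xi\rangle.\tag{19}
$$

*Step 4 (Sampling).* Let $V$ be the range of the map $K\xi=(J\mathsf W^{1/2}\xi)H^{-1/2}$, and let $(E_\alpha)$ be an orthonormal basis of $V$. By (19), $K^*K\succeq cI$, so the projector onto $V$ is at most $CKK^*$. Taking the partial trace over the input space gives

$$
\sum_\alpha E_\alpha^\top E_\alpha\preceq CH^{-1/2}\rho H^{-1/2},\qquad 
\rho=k\sum_ib_ib_i^\top+\sum_{i,l}\iota_{l,i}W_{l,i}\iota_{l,i}^*.
$$

We claim that $\rho\preceq Ck\theta H$. If $r\eta^2\ge1$, then (2) gives $\eta^{-2}\le2k$, so $\rho\preceq2kFF^*\preceq2k\theta H$.

If $r\eta^2<1$, then $r\le2k$. The first sum in $\rho$ is at most $k\theta H$, and it suffices to bound each term of the second sum by $3H$. For $m=1$, this is the first inequality in (15). For $m\ge2$, it follows from $\|W_{l,i}\|\le2+r\eta^3\le3$.

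Lemma C.2 thus applies with $\nu=Ck\theta$. To bound $\dim V$, observe that a tuple $\xi$ involves at most $r$ vectors in each output mode besides the factors. The quadratic forms of $G$, $J^*J$ and $\mathsf W^{-1}$ are invariant under output rotations that fix the factors. In proving inequalities between them, we may therefore assume $p_l\le2r$ for $l>f$. Then $\log\dim\mathbb V\le CL$.

For $C_1$ large, Lemma C.2 and $H\succeq I$ now give, for all $\xi\in\mathbb V$,

$$
\|\mathcal A\xi\|^2\ge\frac1n\|X(J\xi)H^{-1/2}\|^2\ge\frac12\|(J\xi)H^{-1/2}\|^2\ge c\,\langle\xi,\mathsf W^{-1}\xi\rangle.
$$

*Step 5 (The upper bound).* The matrix $G$ is an average of $n$ independent copies of the positive semidefinite matrix $G_x$ with quadratic form $\|x^\top J\xi\|^2$, where $x$ is standard Gaussian. By (3) and Gershgorin's bound,

$$
\|G_x\|\le(1+r\eta^m)\max_i\|\operatorname{Proj}_{S_i}x\|^2+m(1+r\eta^{m-1})\max_i\langle x,a_i\rangle^2.
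$$

By (2), $r\eta^{m-1}\le n_3$. Thus $\mathbb P(\|G_x\|>Cn_3u)\le4re^{-u}$ for $u\ge1$.

Truncate at $u=CL$. With the required probability no sample is affected, and the mean changes by at most $1/n$. The truncated matrices have norm and second moment at most $Cn_3L$. Matrix Bernstein [14] gives

$$
\|G-J^*J\|\le C\Bigl(\sqrt{n_3L^2/n}+n_3L^2/n\Bigr).
$$

Apply Lemma C.1 to $G-J^*J$, and use the bounds on $J^*J$ from Section 3.1. ∎

### Proof of Theorem 4.5

We use two kinds of output factors. *Packed* factors come from Lemma C.3 and span a space of dimension $q\le\min\{r,C\eta^{-2}\}$. *Equiangular* factors are $\sqrt\eta\,w+\sqrt{1-\eta}\,e_i$, where $w,e_1,\dots,e_r$ are orthonormal. Write $a_i=u_{1,i}\otimes a_i'$.

**(a)** Use packed factors in every output mode. For $z=(z_i)\in\mathbb R^{rp_1}$ with $\|z\|=\delta$, set

$$
\mathcal T_i(z)=(u_{1,i}+z_i)\otimes a_i'\otimes b_i.
$$

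The first-mode coherence is at most $(\eta/2+2\delta+\delta^2)/(1-\delta)^2\le\eta$.

The data are an affine function of $z$, whose linear part has rank at most

$$
n\min\{r,q^m\}\le\frac{Cnr}{1+r\eta^{2m}}\le\frac{rp_1}2.
$$

Draw $z$ uniformly from the sphere of radius $\delta$, and let $z_0$ be its projection onto the kernel. Then $\mathbb E\|z_0\|^2\ge\delta^2/2$.

The vectors $z$ and $z-2z_0$ have the same law and produce the same data. Since $J^*J\succeq I/2$, their coefficient tensors are at squared distance at least $2\|z_0\|^2$. Any estimator therefore has average squared error at least $\|z_0\|^2/2$ on this pair. Taking expectations proves (a).

**Linearization.** For (b) and (c), work on the event (5). Each update is smooth near $T$ and fixes $T$. Since the residual vanishes there, the derivative of update $i$ adds

$$
\delta_i=-B_i^{-1}(G\xi)_i
$$

to the $i$-th entry of $\xi\in\mathbb V$. As in (14), this decreases $\frac12\|\mathcal A\xi\|^2$ by at least $\frac18\|\delta_i\|^2$.

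**(b)** Use equiangular factors in the first output mode and packed factors in the others. Let $b_i'$ be the product of the packed factors. Define

$$
\Psi z=\sum_iX(z_i\otimes a_i')\otimes b_i',
$$

and let $\Pi$ be the projector onto $(\ker\Psi)^\perp$. Its rank is at most $nq^{m-1}$.

The law of $X$ is invariant under rotations of the first input mode. Hence each $p_1\times p_1$ diagonal block of $\mathbb E\Pi$ is a multiple of the identity. For independent uniform signs $s_i$ and $v=(s_iu_{1,i})_i$, we get

$$
\mathbb E\|\Pi v\|^2=\mathbb E\operatorname{tr}\Pi/p_1\le nq^{m-1}/p_1.
$$

The range of $n$ implies $kr\eta^{2m-1}\ge n_2/2$. By Markov's inequality, with probability at least $0.99$ over $X$, some choice of signs makes $z=-\Pi v/\sqrt\eta$ satisfy

$$
\|z\|^2\le Crn/n_2\le10^{-4}r.
$$

Define tangent tuples by

$$
\phi_i=s_i\,a_i\otimes w\otimes b_i',\qquad \xi_i=\phi_i+z_i\otimes a_i'\otimes b_i.
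$$

The part of $\mathcal A\xi$ along $w$ vanishes, because $\Psi(v+\sqrt\eta z)=0$. The remaining parts lie along the orthogonal vectors $e_i$, so $\|\mathcal A\xi\|^2\le\frac54\|z\|^2$.

Along any sequence of linearized updates from $\xi$, the squared step lengths therefore sum to at most $5\|z\|^2$. For at most $crn_2/n$ updates, Cauchy–Schwarz bounds the sum of the step lengths by $0.01r$.

Each $\phi_i$ has unit norm, and initially $\langle\xi,\phi\rangle\ge0.99r$. The final tuple $\xi'$ thus has $\langle\xi',\phi\rangle\ge0.98r$. It follows that

$$
\|\xi'\|\ge0.98\sqrt r\ge0.97\|\xi\|.
$$

Now take $Z_i^{(0)}=\mathcal R_{\mathcal T_i}(\epsilon\xi_i)$. There are finitely many update sequences of the allowed length, so (7) holds for all of them once $\epsilon>0$ is small enough.

**(c)** Use equiangular factors in every output mode. Then $\langle b_i,b_j\rangle=\mu:=\eta^m$ for $i\ne j$. The range of $n$ implies $kr\mu\ge n_3/2$ and $r\ge8$. By Theorem 4.2, we may assume $G\succeq cI$.

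Put $B=\operatorname{diag}(B_i)+\operatorname{low}G$. The derivative of a cyclic sweep is $I-B^{-1}G$. This is similar to $I-K^{-1}$, where $K=G^{-1/2}BG^{-1/2}$. Since $B+B^*=G+\operatorname{diag}(2B_i-G_{ii})$,

$$
\|K+K^*\|\le C.\tag{20}
$$

*Step 1 ($K$ has large norm).* Split $\{1,\dots,r\}$ into consecutive intervals $I_1,\dots,I_4$, each of size at least $r/8$. Put $Q_i=I_{p_1}\otimes a_i'a_i'^\top$ and $\Omega_s=\sum_{i\in I_s}Q_i$. Then

$$
\operatorname{tr}\Omega_s\ge\frac{rk}{8f},\qquad n\|\Omega_s\|\le2ckr\eta^m(1+r\eta^{f-1})\le4ckr,
$$

where $c$ is the constant in the upper limit on $n$. The Hanson–Wright inequality and a net of the sphere [15] give, with probability at least $1-2e^{-n}$,

$$
\|X\Omega_sX^\top-(\operatorname{tr}\Omega_s)I\|\le C\Bigl(\sqrt{n\|\Omega_s\|\operatorname{tr}\Omega_s}+n\|\Omega_s\|\Bigr)\le\tfrac12\operatorname{tr}\Omega_s.
$$

Fix a unit vector $y\in\mathbb R^n$. For $i\in I_s$, set

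$$
h_i=\sqrt n\,Q_iX^\top(X\Omega_sX^\top)^{-1}y\in S_i,\qquad y_i=Xh_i/\sqrt n.
$$

For each $s$, we have $\sum_{i\in I_s}y_i=y$ and $\sum_{i\in I_s}\|h_i\|^2\le Cn/(rk)$.

Let $\delta_i$ equal $h_i\otimes b_i$ on $I_1$, its negative on $I_3$, and zero elsewhere. Define $\psi$ in the same way using $I_2$ and $I_4$. By (5),

$$
\langle\delta,G\delta\rangle=\mu\|y-y\|^2+(1-\mu)\sum_{i\in I_1\cup I_3}\|y_i\|^2\le\frac{Cn}{rk},
$$

and the same bound holds for $\psi$. The supports of $\psi$ and $\delta$ are disjoint, so

$$
\langle\psi,B\delta\rangle=\sum_{j<i}\langle\mathcal A\psi_i,\mathcal A\delta_j\rangle=\mu\langle y,y\rangle-\mu\langle y,y-y\rangle=\mu.
$$

Therefore $\|K\|\ge\mu rk/(Cn)\ge n_3/(Cn)$. Restricting $\delta$ to $I_1$ also gives $\|G\|\ge n_3/(Cn)$, which is the failure of isometry mentioned in Section 1.1.

*Step 2 ($K$ has a large eigenvalue).* Following [6], take a complex Schur form $K=U(\Delta+N)U^*$, with $\Delta$ diagonal and $N$ strictly lower triangular. Then $N=\operatorname{low}(U^*(K+K^*)U)$. Lemma C.1 and (20) give

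$$
\|N\|\le C\log\dim\mathbb V\le CL.
$$

Since $n_3/n\ge L/c$, Step 1 shows that $K$ has an eigenvalue $\gamma$ with $|\gamma|\ge n_3/(Cn)$. By (20), $|\operatorname{Re}\gamma|\le C$. Hence

$$
|1-\gamma^{-1}|^2=1-\frac{2\operatorname{Re}\gamma-1}{|\gamma|^2}\ge1-C(n/n_3)^2.
$$

This proves the bound on the spectral radius. The norm of the $t$-th power of a matrix is at least the $t$-th power of its spectral radius. Starting along a maximizing direction and linearizing as in (b) gives the last assertion. ∎

## B Proof of Corollary 4.3

Condition on a design satisfying (5) and the conclusions of Theorem 4.2.

For a fixed unit rank-one tensor $U$, the variable $\langle\mathcal E,\mathcal AU\rangle$ is centered Gaussian with variance at most $5\sigma^2/(4n)$. Its supremum over such $U$ is at most twice its maximum over a product of $1/(2d)$-nets of the factor spheres. This product has at most $e^{C\,\mathrm{df}}$ points. Every $M\in\mathcal M$ is a sum of at most $4^d$ orthogonal rank-one tensors. A union bound therefore gives

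$$
[\mathcal E]\le C\sigma\sqrt{\mathrm{df}/n}.
$$

The vector $\xi^*$ is centered Gaussian with covariance at most $(\sigma^2/n)G^{-1}\preceq C(\sigma^2/n)\mathsf W$. Gaussian concentration and a union bound give

$$
\max_i\|\xi_i^*\|\le\frac{C\sigma}{\sqrt n}\Bigl(\max_i\sqrt{\operatorname{tr}\mathsf W_i}+\sqrt{\|\mathsf W\|\log(rk)}\Bigr)\le C\sigma\sqrt{\mathrm{df}/n}.
$$

The last step uses $\|\mathsf W\|\le C\sqrt k$ and $\log r\le C\log k$. Now apply Theorem 4.1 with $C\chi$ in place of $\chi$ and $\Lambda=C(1+n_3L^4/n)$. ∎

## C Proof of Lemmas

The following facts are standard, and we include their short proofs.

**Lemma C.1 (Triangular truncation).** A real or complex matrix $A$ with $s\times s$ blocks satisfies $\|\operatorname{low}A\|\le\lceil\log_2s\rceil\,\|A\|$.

*Proof.* Bisect the index interval recursively. This writes $\operatorname{low}A$ as a sum of $\lceil\log_2s\rceil$ matrices. Each consists of submatrices of $A$ on disjoint rows and disjoint columns, so each has norm at most $\|A\|$. ∎

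**Lemma C.2 (One-sided sampling).** Let $V$ be a space of matrices with an orthonormal basis $(E_\alpha)$ satisfying $\sum_\alpha E_\alpha^\top E_\alpha\preceq\nu I$. With probability at least $1-(\dim V)e^{-n/(8+16\nu)}$,

$$
\frac1n\|XM\|_F^2\ge\frac12\|M\|_F^2\qquad\text{for all }M\in V.
$$

*Proof.* For standard Gaussian $x$, let $Y\succeq0$ be the operator on $V$ with quadratic form $\|x^\top M\|^2$. Then $\mathbb EY=I$. The Gaussian fourth-moment formula gives

$$
\langle M,\mathbb EY^2M\rangle=\sum_\alpha\mathbb E(x^\top E_\alpha M^\top x)^2
\le\sum_\alpha\bigl(\langle E_\alpha,M\rangle^2+2\|E_\alpha M^\top\|_F^2\bigr)\le v\|M\|_F^2,
$$

where $v=1+2\nu$. For $t>0$, we have $e^{-tY}\preceq I-tY+t^2Y^2/2$, and hence $\mathbb Ee^{-tY}\preceq e^{-t+t^2v/2}I$. The matrix Laplace-transform bound [14] limits the failure probability to $(\dim V)e^{n(-t/2+t^2v/2)}$. Take $t=1/(2v)$. ∎

**Lemma C.3 (DeVore [4]).** If $0<\eta<1$ and $r\le\eta^{-(d-2)}$, there are $r$ unit vectors of coherence at most $\eta$ in dimension at most $\min\{r,4d^2\eta^{-2}\}$.

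*Proof.* Choose a prime $s\in[d/\eta,2d/\eta]$. To each polynomial of degree at most $d$ over $\mathbb F_s$, associate the normalized indicator of its graph, a vector in $\mathbb R^{s^2}$. There are $s^{d+1}\ge r$ such vectors. Distinct graphs share at most $d$ points, so the coherence is at most $d/s\le\eta$. If $s^2>r$, use $r$ orthonormal vectors instead. ∎
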